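# Sparse Random Fisher Markets Shatter: $1/T^2$ Rates for Increasing Iterate Averaging and Exact Equilibria in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Increasing iterate averaging speeds up first-order saddle-point methods in experiments, although its guarantee is the same $1/T$ as for uniform averaging. We prove the speedup for sparse random linear Fisher markets, with constants independent of the size of the market. The buyer–good graph may be any graph of bounded degree, and the budgets may be any numbers of bounded ratio. The values are independent, and their densities satisfy a regularity condition met by uniform values and by arbitrarily small Laplace perturbations of log-values. Our main theorem is that the equilibrium then splits into trading components whose sizes have exponential tails. Under an additional moment condition, which limits nearly worthless goods, we derive two consequences. First, for Chambolle and Pock's algorithm with Euclidean distances and redundant box constraints, the expected saddle-point residual per buyer is $O(1/T)$, $O(\log T/T^2)$ and $O(1/T^2)$ under uniform, linear and quadratic averaging. All three rates are tight for this class. Second, with high probability the exact equilibrium can be computed in polylogarithmically many rounds of local communication, with nearly linear total work.

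## 1 Introduction

We study the computation of competitive equilibria in linear Fisher markets through the saddle-point problem

$$\min_{x\in X}\max_{p\in P}\ \mathcal L(x,p)=-\sum_i B_i\log u_i(x)+\langle p,Kx-\mathbf 1\rangle, \tag{1}$$

the Lagrangian form of the convex program of Eisenberg and Gale [1959]. Here $x$ is an allocation, $p$ is a price vector, $B_i$ and $u_i$ are the budget and utility of buyer $i$, and $Kx$ lists the amounts sold.

Kroer [2019] ran the primal-dual algorithm ($\mathcal{PD}$) of Chambolle and Pock [2011, 2016] on (1) and on two other problem families. Weighting iterate $t$ by $t$ or $t^2$ was far better than uniform averaging, although the guarantee is $O(1/T)$ in each case. He noted that a $1/t$ decay in the error of the iterates would give linear averaging the rate $O(H_T/T^2)$, where $H_T$ is the harmonic number, and asked for settings where the error provably decays. The extended version of that work [Gao et al., 2021] leaves the speedup unexplained.

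For a fixed market, several first-order methods converge linearly [Gao and Kroer, 2020, Liu et al., 2025]. Their rates depend on condition numbers of the instance, and a single near-tie in a large market can make these poor. Proportional response has an $O(1/T)$ guarantee without such condition numbers [Birnbaum et al., 2011]. Probabilistic analyses of first-order methods for games and linear programs give bounds that are polynomial in the dimension [Anagnostides and Sandholm, 2024, Xiong, 2025]. We ask what happens after $T$ iterations when the number $n$ of buyers is arbitrarily large.

Our answer rests on a property of the equilibrium itself. Join a buyer to a good if she buys some of it, and call the connected components *trading components*. Prices within a component are tied together by exact ratios, so a large component couples distant parts of the market. We show that large components are exponentially rare on **every** bounded-degree graph, provided that budgets are comparable and values are independent with regular densities (Theorem 1). The graph may be a lattice or an expander, and the noise may be arbitrarily weak. The proof computes the law of the equilibrium exactly and compares its density before and after one trade is deleted.

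With a moment condition on the values, this has two algorithmic consequences. First, the expected $\ell_1$ error of the $t$-th $\mathcal{PD}$ iterate is $O(n/t)$ (Theorem 2). Linear averaging therefore has the rate $H_T/T^2$ per buyer that Kroer anticipated, and quadratic averaging removes the logarithm (Theorem 3). No acceleration or restart is involved, and the rates are tight for the class (Theorem 4).

Second, with high probability the exact equilibrium can be found in $(\log n)^{O(1)}$ rounds of communication along the graph, using $n(\log n)^{O(1)}$ real-number operations (Theorem 5). Worst-case markets of bounded degree need $\Omega(n)$ rounds. For general markets there are strongly polynomial exact algorithms [Orlin, 2010]. There are also almost-linear-time high-accuracy methods for convex flow problems [Chen et al., 2022], a class that includes the market program of Shmyrev [2009]. Those methods are global and sequential.

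The closest structural work we know is that of Kakade et al. [2004], who bound equilibrium prices in a network using local neighborhoods. Our formula for the equilibrium has one weight per tree, as do the rooted spanning forests sampled by the algorithm of Wilson [1996].

Our constants depend on the maximum degree and on the value distributions, and they are large. The results therefore give no size-independent bound for dense markets such as those in Kroer's experiments.

## 2 Notation

A market has a set $I$ of $n$ buyers and a set $J$ of goods, each in unit supply. A bipartite graph with edge set $E$ lists the pairs with positive value $v_{ij}$, and we write $i\sim j$ for $ij\in E$. For $x\in\mathbb R^E_+$ let $u_i(x)=\sum_{j\sim i}v_{ij}x_{ij}$ and $(Kx)_j=\sum_{i\sim j}x_{ij}$. The graph and budgets are fixed, and the values are random. For parameters $d\ge2$ and $\kappa\ge1$ we use the following assumptions.

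- **(A1)** Every vertex has degree between $1$ and $d$, and $B_i\in[1/\kappa,1]$ for every buyer.
- **(A2)** The log-values $\xi_e=\log v_e$ are independent. Their densities satisfy $\rho_e(s-h)\ge\rho_e(s)/\kappa$ for all $s\in\mathbb R$ and $h\in[0,1]$.
- **(A3)** Every good satisfies $\mathbb E\min_{i\sim j}\big(\sum_{k\sim i}v_{ik}/v_{ij}\big)^4\le\kappa$.

Let $\Phi_e$ be the distribution function of $\xi_e$. Integrating (A2) gives

$$\Phi_e(s-h)\ge\Phi_e(s)/\kappa\quad(0\le h\le1),\qquad \rho_e(s)\le\kappa\,\Phi_e(s). \tag{2}$$

Two examples satisfy the assumptions on values, for a suitable $\kappa$. In the first, the values are i.i.d. with a density bounded above and away from zero on its support $[0,\bar v]$. This covers the uniform and truncated normal values of Kroer [2019]. Here (A2) always holds, and (A3) holds if every good has at least five neighbors.

In the second, arbitrary base values are multiplied by independent factors whose logarithms are Laplace with scale $\nu>0$. Again (A2) always holds, and (A3) holds if $\nu<1/4$ and the base values have bounded ratio.

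A pair $z^*=(x^*,p^*)$ is a *competitive equilibrium* if every good is sold completely and every buyer spends her whole budget on goods maximizing $v_{ij}/p^*_j$. An equilibrium exists, and its prices and utilities $u_i^*$ are unique and positive [Eisenberg and Gale, 1959]. It satisfies

$$q_{ij}:=B_iv_{ij}/u_i^*\le p_j^*\le d, \tag{3}$$

with $q_{ij}=p^*_j$ whenever $x^*_{ij}>0$. Since $u_i^*\le\sum_k v_{ik}$, assumptions (A1) and (A3) give

$$\mathbb E\,(p_j^*)^{-4}\le\kappa^5. \tag{4}$$

In (1) we take $X=[0,2]^E$ and $P=[0,2d]^J$. The upper bounds are inactive at equilibrium. (Kroer adds redundant lower bounds on utilities instead.) The saddle-point residual is

$$\epsilon_{\rm sad}(\bar x,\bar p)=\max_{p\in P}\mathcal L(\bar x,p)-\min_{x\in X}\mathcal L(x,\bar p).$$

The letters $C,c$ denote positive constants that depend only on $d$, $\kappa$ and the stepsizes. They may change from line to line.

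## 3 Competitive equilibrium in random Fisher markets

This section assumes only (A1) and (A2).

### 3.1 The law of the equilibrium

Let $b_{ij}=p^*_jx^*_{ij}$ be the equilibrium spending, and define

$$a_i=\log(u_i^*/B_i),\qquad \theta_{ij}=\log p^*_j+a_i,\qquad \ell_e=\theta_e-\xi_e .$$

By (3), the *slack* $\ell_e$ is nonnegative and vanishes when $b_e>0$. On a cycle of zero-slack edges the alternating sum of the $\xi_e$ is zero, which has probability zero. So the zero-slack edges almost surely form a forest. Numbers on the edges of a forest are determined by their sums at the vertices, and hence $b$ is almost surely unique.

Let $F$ be the support of $b$. It is a spanning forest without isolated vertices, and its trees are the trading components. For a tree $Q$, let $|Q|$ be its number of vertices and $W_Q$ the total budget of its buyers. Then $W_Q\ge|Q|/(\kappa(d+1))$.

For any such forest, let $\Omega_F$ be the set of positive vectors $b\in\mathbb R^F$ with $\sum_jb_{ij}=B_i$ for all $i$. We give it Lebesgue measure in the coordinates obtained by dropping one edge at each buyer. The measure does not depend on which edges are dropped. On $\Omega_F\times\mathbb R^I$ we regard $p_j=\sum_ib_{ij}$ and $\theta_{ij}=\log p_j+a_i$ as functions of $(b,a)$.

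**Lemma 1.** *The triple $(F,b,a)$ has density*

$$\pi(F,b,a)=\prod_{Q}W_Q\ \prod_{j}\frac1{p_j}\ \prod_{e\in F}\rho_e(\theta_e)\prod_{e\notin F}\Phi_e(\theta_e), \tag{5}$$

*where $Q$ ranges over the trees of $F$. Given $(F,b,a)$, the slacks of the edges outside $F$ are independent and have densities at most $\kappa$.*

*Proof.* Outside a null set, the equilibrium is described by $(F,b,a)$ exactly when $\xi_e=\theta_e$ on $F$ and $\xi_e\le\theta_e$ off $F$. The map $(b,a)\mapsto(\theta_e)_{e\in F}$ is injective. Indeed, on each tree the $\theta_e$ determine the price ratios, the prices sum to $W_Q$, and the prices then determine $a$ and $b$.

To compute the Jacobian on a tree $Q$, fix a good $j_0\in Q$ and factor the map into three steps.

1. Pass from $b$ to $(p_j)_{j\ne j_0}$. This affine map and its inverse have integer linear parts, because each $b_e$ is a signed sum of the budgets and prices on the side of $e$ away from $j_0$. Its determinant is $\pm1$.
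2. Pass to $y_j=\log(p_j/p_{j_0})$ and $\tilde a_i=a_i+\log p_{j_0}$, where $p_{j_0}=W_Q-\sum_{j\neq j_0}p_j$. The determinant is
$$\det\big(\operatorname{diag}(1/p_j)_{j\neq j_0}+\mathbf 1\mathbf 1^\top/p_{j_0}\big)=W_Q\Big/\prod_{j\in Q}p_j .$$
3. Pass to $\theta_{ij}=y_j+\tilde a_i$, with $y_{j_0}=0$. Solving outward from $j_0$ gives an integer inverse, so the determinant is $\pm1$.

Changing variables and integrating out the $\xi_e$ off $F$ gives (5). It also shows that the remaining slacks are conditionally independent, with densities $\rho_e(\theta_e-\ell)/\Phi_e(\theta_e)$ for $\ell\ge0$. These are at most $\kappa$ by (2). □

### 3.2 Deleting a trade

Deleting an edge replaces a factor $W_1+W_2$ in (5) by $W_1W_2$. This is a large gain when both sides of the edge are large. We now find edges whose deletion costs only a constant in the other factors.

Put $\Lambda=\kappa d$. Call $e\in F$ *removable* if each of its endpoints has another edge of $F$ with spending at least $b_e/\Lambda$.

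**Lemma 2.** *Every path of five edges in $F$ contains a removable edge.*

*Proof.* The path contains four consecutive edges that start and end at buyers. Let $e$ have the least spending among these four.

If $b_e<1/\Lambda$, then $e$ is removable. Its good has another edge among the four, and its buyer spends at least $B_i/d\ge1/\Lambda$ on some edge. Otherwise all four spendings lie in $[1/\Lambda,1]$, and the second of the four edges is removable. □

If $e$ is removable, let $k_e$ be the number of vertices in the smaller of the two trees created by deleting it. For every other edge of $E$ let $k_e=0$.

**Lemma 3.** *There is $C_0=C_0(d,\kappa)$ such that $\mathbb E\big[k_e\mid F\setminus\{e\}\big]\le C_0$ for every $e\in E$.*

*Proof.* Fix $e=ij$ and a spanning forest $F'$ without isolated vertices in which $i$ and $j$ lie in different trees. Let $W_1,W_2$ be the budgets of those trees.

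Suppose that $F=F'\cup\{e\}$ and that $e$ is removable. Then $p_j-b_e\ge b_e/\Lambda$, and some edge $e'=ij'\in F'$ has $b_{e'}\ge b_e/\Lambda$. There are at most $d$ choices of $e'$, and we treat each separately.

Move the spending on $e$ to $e'$. This gives $b'\in\Omega_{F'}$. Only two prices change, and

$$\frac{p_j}{1+\Lambda}\le p_j'\le p_j,\qquad p_{j'}\le p'_{j'}\le(1+\Lambda)p_{j'} .$$

Define $a'$ by subtracting $\log(p'_{j'}/p_{j'})$ from $a_k$ for every buyer $k\sim j'$. Then no $\theta_f$ increases. At most $d+d^2$ of them decrease, each by at most $2\log(1+\Lambda)$.

By (A2) and (2), each factor $\rho_f(\theta_f)$ or $\Phi_f(\theta_f)$ that changes is at most $C$ times its new value. Also $\rho_e(\theta_e)\le C\Phi_e(\theta'_e)$. Hence

$$\pi(F'\cup\{e\},b,a)\le C\Big(\frac1{W_1}+\frac1{W_2}\Big)\pi(F',b',a').$$

The map $(b,a)\mapsto(b',a',b_e)$ is injective and preserves volume. To see this, drop the edge $e'$ at buyer $i$. The map then keeps all spending coordinates and translates $a$ by a function of them. Since $b_e\le1$, integrating and summing over $e'$ gives

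$$\mathbb P(F=F'\cup\{e\},\ e\text{ removable})\le C\Big(\frac1{W_1}+\frac1{W_2}\Big)\mathbb P(F=F').$$

On the event on the left, $k_e\le\kappa(d+1)\min(W_1,W_2)$. Finally, $\mathbb P(F=F')\le\mathbb P(F\setminus\{e\}=F')$, which proves the claim. □

### 3.3 Sizes of trading components

Write $Q(o)$ for the trading component containing a vertex $o$.

**Theorem 1.** *Under (A1) and (A2), every vertex $o$ and every $k\ge1$ satisfy*

$$\mathbb P(|Q(o)|\ge k)\le Ce^{-ck}.$$

*In particular, with probability at least $1-C/n^2$, all trading components have at most $C\log n$ vertices.*

*Proof.* Fix an integer $m\ge2(d^5+d^6C_0)$ and put $N=d^{m+1}$. Root $Q(o)$ at $o$ and explore it from the root. To *expand* a discovered vertex is to reveal which of its incident edges belong to $F$. A discovered vertex that has not been expanded is *active*. The exploration stops when no vertex is active.

First expand $N$ vertices according to any fixed rule. Then proceed in rounds. In each round, choose an active vertex $o'$ by a fixed rule, and draw $h$ uniformly from $\{1,\dots,m\}$, independently of everything else. Expand $o'$ and all its descendants at distance less than $h$ from it. If $Z_h$ is the number of descendants at distance exactly $h$, the number of active vertices changes by $Z_h-1$.

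Let $\mathcal H$ be the history before the round. All edges of $F$ below $o'$ are unrevealed. By Lemma 2, every descendant at distance at least five is separated from $o$ by a removable edge among the first five edges of its path from $o'$. At most $d^6$ edges of $E$ are candidates for this role.

Such an edge $e$ cuts off at most $N$ descendants within distance $m$ of $o'$. The side of $e$ containing $o$ has at least $N$ vertices. So the number of these descendants is at most the size of either side, and hence at most $k_e$. It follows that

$$\sum_{h=1}^mZ_h\le d^5+\sum_e k_e,$$

where the last sum runs over the unrevealed candidates.

For each unrevealed $e$, the given history is an event determined by $F\setminus\{e\}$ and the independent draws. Lemma 3 therefore gives $\mathbb E[k_e\mid\mathcal H]\le C_0$. Averaging over $h$ yields $\mathbb E[Z_h\mid\mathcal H]\le1/2$.

The number of active vertices thus starts at no more than $dN$, has increments bounded by $N$, and has conditional drift at most $-1/2$ until it reaches zero. By the Azuma–Hoeffding inequality, the exploration lasts more than $k$ rounds with probability at most $Ce^{-ck}$. Each round expands at most $N$ vertices, which gives the first claim. A union bound gives the second. □

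## 4 Algorithms

We first apply Theorem 1 to $\mathcal{PD}$ with increasing averaging, and then to exact computation.

### 4.1 Averaging schemes

An increasing averaging scheme is a nondecreasing weight function $w$ with $w(0)=0<w(1)$. From iterates $z^t=(x^t,p^t)$ it forms

$$\bar z^T=\frac1{S_T}\sum_{t=1}^Tw(t)z^t,\qquad S_T=\sum_{t=1}^Tw(t).$$

Uniform, linear and quadratic averaging take $w(t)=1$, $t$ and $t^2$ for $t\geq1$.

### 4.2 Chambolle & Pock's primal-dual algorithm

Fix $\tau,\sigma>0$ with $\tau\sigma d<1$. Starting from any $z^0\in X\times P$, the Euclidean version of $\mathcal{PD}$ computes

$$x^t=\arg\min_{x\in X}\Big\{\mathcal L(x,p^{t-1})+\frac{\|x-x^{t-1}\|^2}{2\tau}\Big\},\qquad p^t=\Pi_P\big(p^{t-1}+\sigma(K(2x^t-x^{t-1})-\mathbf 1)\big).$$

Since $\|K\|^2\le d$, the matrix

$$M=\begin{pmatrix}\mathrm{Id}/\tau&-K^\top\\-K&\mathrm{Id}/\sigma\end{pmatrix}$$

defines a norm within constant factors of the Euclidean norm. Its rows have bounded $\ell_1$ norm. Put

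$$\Delta^t=z^t-z^{t-1},\quad r^t=-M\Delta^t,\quad s_t=\|\Delta^t\|_M^2,\quad D_t=\|z^t-z^*\|_M^2,\quad R_t=D_{t-1}-D_t .$$

We write the optimality conditions of the updates in the proximal-point form of He and Yuan [2012]. With $\mathcal N$ denoting a normal cone,

$$r^t_{ij}\in p^t_j-\frac{B_iv_{ij}}{u_i(x^t)}+\mathcal N_{[0,2]}(x^t_{ij}),\qquad r_j^t\in1-(Kx^t)_j+\mathcal N_{[0,2d]}(p^t_j). \tag{6}$$

The right-hand sides form a monotone operator. Note that $B_iv_{ij}/u_i(x^t)\le C$ for $t\ge1$. This follows from (6) when $x^t_{ij}<2$, and is immediate when $x^t_{ij}=2$.

By convexity, (6) gives the descent inequality of Chambolle and Pock [2016]. For all $z=(x,p)\in X\times P$,

$$\mathcal L(x^t,p)-\mathcal L(x,p^t)\le\langle r^t,z^t-z\rangle=\tfrac12\big(\|z^{t-1}-z\|_M^2-\|z^t-z\|_M^2-s_t\big). \tag{7}$$

Let $\delta_{ij}=p_j^*-q_{ij}=p_j^*(1-e^{-\ell_{ij}})$ and $\omega_i=u_i(x)/u_i^*$. Since $Kx^*=\mathbf 1$ and $\sum_jp^*_j=\sum_iB_i$,

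$$\mathcal L(x,p^*)-\mathcal L(x^*,p)=\sum_iB_i(\omega_i-1-\log\omega_i)+\sum_e\delta_ex_e\ge0 . \tag{8}$$

On $X$ we have $\omega_i\le2\kappa d^2$, so $\omega_i-1-\log\omega_i\ge c(\omega_i-1)^2$. At time $t$, evaluate $\omega_i$ at $x^t$ and define the local error

$$\eta_j=|r^t_j|+\sum_{i\sim j}\big(|r^t_{ij}|+|\omega_i-1|\big).$$

Taking $z=z^*$ in (7) gives

$$s_t+\sum_j\eta_j^2+\sum_e\delta_ex_e^t\le CR_t. \tag{9}$$

The next two lemmas are deterministic. They hold for every market satisfying (A1) and any of its equilibria.

**Lemma 4.** *For all $t\ge1$ and every good $j$, we have $|p_j^t-p_j^*|\le C\eta_j$ and $p_j^*|(Kx^t)_j-1|\le C\eta_j$.*

*Proof.* For the first bound we may assume $\eta_j\le1/2$.

If $p_j^t>0$, then (6) gives $(Kx^t)_j\ge1/2$, so some $x^t_{ij}$ is positive. For that edge, (6) gives $p^t_j\le q_{ij}/\omega_i+|r^t_{ij}|\le p_j^*+C\eta_j$. The same upper bound is trivial if $p_j^t=0$.

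If $p^t_j<2d$, then $(Kx^t)_j\le3/2$, so every $x^t_{ij}$ is below $2$. An edge with $x^*_{ij}>0$ then gives $p_j^t\ge p^*_j/\omega_i-|r^t_{ij}|\ge p^*_j-C\eta_j$. The same lower bound is trivial if $p_j^t=2d$.

For the second bound, $|(Kx^t)_j-1|=|r_j^t|$ when $0<p_j^t<2d$. Otherwise $p_j^*\le|p_j^t-p_j^*|\le C\eta_j$, while $|(Kx^t)_j-1|\le2d$. □

To obtain bounds at every iteration, we show that the decrease of $D_t$ cannot be concentrated in a few steps.

**Lemma 5.** *For all $T\ge1$, we have $R_T\le CD_{\lfloor T/2\rfloor}/T$.*

*Proof.* Write $u_i^t=u_i(x^t)$ and $\mu_i^t=(u_i^t-u_i^{t-1})^2/(u_i^tu_i^{t-1})$. For $t\ge2$,

$$s_{t-1}-s_t=\|\Delta^t-\Delta^{t-1}\|_M^2+2\langle r^t-r^{t-1},\Delta^t\rangle .$$

By (6), the inner product is at least $\sum_iB_i\mu_i^t$. Thus $s_t$ is nonincreasing and

$$\sum_{t>T}\Big(\|\Delta^t-\Delta^{t-1}\|^2+\sum_i\mu_i^t\Big)\le Cs_T. \tag{10}$$

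Let $\Sigma=\sum_{t\ge T}s_t$, which is finite by (9). We will show that $\Sigma\le CR_T$.

*Large steps.* Put $\gamma=(4/\sigma+6d)^{-1}$ and $h=\lceil4d/\gamma\rceil$. Each coordinate stays in an interval of length at most $2d$. So if one of its increments has magnitude at least $\gamma$, the next $h$ increments cannot all be within $\gamma/2$ of it. One of its next $h$ second differences then has magnitude at least $\gamma/(2h)$.

Call a pair $(j,t)$ *calm* if $p_j$ and all $x_{ij}$ move by less than $\gamma$ at both steps $t-1$ and $t$. By (10), at most $Cs_T$ pairs with $t>T$ fail to be calm.

*Price steps.* Suppose that $(j,t)$ is calm and $p_j^t\ne p_j^{t-1}$. One of these two prices lies in $(0,2d)$, so (6) gives

$$|(Kx^t)_j-1|\le|r_j^t|+|r_j^{t-1}|+|(Kx^t-Kx^{t-1})_j|\le\tfrac12 . \tag{11}$$

Some edge therefore has $x^t_{ij}\in[1/(2d),3/2]$, and it also has $x_{ij}^{t-1}\in(0,2)$. On this edge, $p_j=B_iv_{ij}/u_i+r_{ij}$ at both times. Since $B_iv_{ij}/u_i\le C$ at both times,

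$$(p_j^t-p_j^{t-1})^2\le C\mu_i^t+2(r^t_{ij}-r^{t-1}_{ij})^2 .$$

Pairs that are not calm contribute at most a constant each to the two sums below. Using (10), and then (11) with the Cauchy–Schwarz inequality, we obtain

$$\sum_{t>T}\|p^t-p^{t-1}\|^2\le Cs_T,\qquad\sum_{t>T}|\langle p^t-p^{t-1},Kx^t-\mathbf 1\rangle|\le C\sqrt{s_T\Sigma}. \tag{12}$$

*Allocation steps.* The definition of $x^t$ gives

$$\frac{\|x^t-x^{t-1}\|^2}{2\tau}\le\mathcal L(z^{t-1})-\mathcal L(z^t)+\langle p^t-p^{t-1},Kx^t-\mathbf 1\rangle . \tag{13}$$

By Lemma 4 and (9), $\sum_j|r_j^t|\,|p^t_j-p^*_j|\le CR_t$. Applying (7) at $(x^*,p^t)$ and at $(x^t,p^*)$ now shows that $|\mathcal L(z^t)-\mathcal L(z^*)|\le CR_t$, which tends to zero. Summing (13) over $t>T$ and using (12) gives $\Sigma\le CR_T+C\sqrt{s_T\Sigma}$. Since $s_T\le CR_T$, we conclude that $\Sigma\le CR_T$.

Apply this bound at each time $t\in(\lfloor T/2\rfloor,T]$. Monotonicity of $s_t$ gives $(T-t+1)s_T\le CR_t$, and summing gives $s_T\le CD_{\lfloor T/2\rfloor}/T^2$. The lemma follows from $R_T\le s_T+2\sqrt{s_TD_T}$. □

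We next use the small trading components to control the distance to equilibrium.

**Lemma 6.** *Under (A1)–(A3), all $t\ge1$ and $k>0$ satisfy*

$$\mathbb E\|z^t-z^*\|_1\le C\big(k\,\mathbb ER_t+n/k\big).$$

*Proof.* For $ij\in F$ let $h_{ij}=p_j^*(x^t_{ij}-x^*_{ij})$. The sums of $h$ over the edges of $F$ at a good $j$ and at a buyer $i$ are, respectively,

$$p_j^*\big((Kx^t)_j-1\big)-\sum_{i:\,ij\notin F}p_j^*x^t_{ij},\qquad B_i(\omega_i-1)-\sum_{j:\,ij\notin F}q_{ij}x^t_{ij}.$$

On a tree $Q$, each $h_e$ is a signed sum of these quantities over one side of $e$. By Lemma 4,

$$|h_e|\le C\sum_{j\in Q}\eta_j+C\sum_{f\notin F,\ f\text{ touches }Q}x_f^t .$$

For a vertex $o$ put $\Gamma_o=\sum_{j\in Q(o)}1/p_j^*\ge1/d$, and for an edge put $\Gamma_{ij}=\Gamma_i+\Gamma_j$. Divide the last bound by the prices, sum over $F$, and add the errors in the remaining coordinates. This gives

$$\|z^t-z^*\|_1\le C\sum_j\Gamma_j\eta_j+C\sum_{e\notin F}\Gamma_ex_e^t .$$

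We have $\Gamma_j\eta_j\le k\eta_j^2+\Gamma_j^2/k$ and $\Gamma_ex^t_e\le k\delta_ex^t_e+2\Gamma_e\mathbf 1\{\delta_e\le\Gamma_e/k\}$. By (9), the terms multiplied by $k$ sum to at most $CkR_t$.

The $\Gamma_e$ are functions of $(F,b)$. For $e=ij\notin F$, Lemma 1 gives

$$\mathbb P(\delta_e\le\Gamma_e/k\mid F,b,a)\le\frac{2\kappa\Gamma_e}{kp_j^*}\le\frac{2\kappa\Gamma_e^2}k .$$

The remaining terms therefore have expectation at most $(C/k)\,\mathbb E\sum_o\Gamma_o^3$. Finally,

$$\sum_o\Gamma_o^3\le\sum_j|Q(j)|^3(p_j^*)^{-3}.$$

By Hölder's inequality, Theorem 1 and (4), each summand on the right has bounded expectation. □

**Theorem 2.** *Under (A1)–(A3), the $\mathcal{PD}$ iterates satisfy $\mathbb E\|z^t-z^*\|_1\le Cn/t$ for all $t\ge1$.*

*Proof.* Let $e_t=\mathbb ED_t/n$. Coordinates are bounded, so $e_0\le C$ and $D_t\le C\|z^t-z^*\|_1$. By Lemma 6 there is a constant $C_1$ with

$$e_t\le C_1\big(k(e_{t-1}-e_t)+1/k\big).$$

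Taking $k=t/(2C_1)$ and rearranging gives

$$(t+1)(t+2)e_t\le t(t+1)e_{t-1}+8C_1^2 .$$

Hence $e_t\le C/(t+1)$, and Lemma 5 gives $\mathbb ER_t\le Cn/t^2$. Now apply Lemma 6 with $k=t$. □

The weighted telescoping bound of Kroer [2019] involves distances to a comparison point. In the residual this point is a best response, which need not be close to $z^*$. We therefore keep the last telescoping term and center the sum at $z^*$.

**Theorem 3.** *Under (A1)–(A3), $\mathcal{PD}$ with any increasing averaging scheme satisfies*

$$\mathbb E\,\epsilon_{\rm sad}(\bar z^T)\le\frac{Cn}{S_T}\sum_{t=1}^T\frac{w(t)-w(t-1)}t .$$

*The bound is $O(n/T)$ for uniform averaging, $O(nH_T/T^2)$ for linear averaging, and $O(n/T^2)$ for quadratic averaging.*

*Proof.* For $z\in X\times P$ put

$$\psi_t=\|z^t-z\|_M^2-\|z^*-z\|_M^2=\langle z^t-z^*,M(z^t+z^*-2z)\rangle .$$

Then $|\psi_t|\le C\|z^t-z^*\|_1$, uniformly in $z$. By convexity and (7),

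$$2S_T\big(\mathcal L(\bar x^T,p)-\mathcal L(x,\bar p^T)\big)\le\sum_{t=1}^T\big(w(t)-w(t-1)\big)\psi_{t-1}-w(T)\psi_T .$$

Take the supremum over $z$ and then the expectation. The claim follows from Theorem 2, the bound $\|z^0-z^*\|_1\le Cn$, and $w(T)/T\le\sum_{t\le T}(w(t)-w(t-1))/t$. □

All three rates are attained. The cause is a near-tie around a cycle of the graph, which $\mathcal{PD}$ resolves slowly.

**Theorem 4.** *Take $n/2$ disjoint complete markets, each with two buyers and two goods. Let all budgets be one, and let the log-values be independent centered Laplace variables of scale $1/5$. This market satisfies (A1)–(A3) with absolute constants. There is $t_0$, depending only on the stepsizes, such that $\mathcal{PD}$ started at $z^0=0$ satisfies*

$$\mathbb E\,\epsilon_{\rm sad}(\bar z^T)\ge\frac{cn}{S_T}\sum_{t=t_0}^T\frac{w(t)}{t^2}.$$

*For large $T$ this matches each of the three rates in Theorem 3.*

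*Proof.* The assumptions hold by the second example of Section 2. By (8), $\epsilon_{\rm sad}(\bar z^T)\ge\sum_e\delta_e\bar x^T_e$. It thus suffices to prove $\mathbb E\sum_e\delta_ex_e^t\ge c/t^2$ for one copy and all $t\ge t_0$.

Let $\varepsilon$ be a small constant. Condition on $\xi_{12},\xi_{21},\xi_{22}$, and restrict to the event that they lie in $[-\varepsilon,\varepsilon]$. Then $\alpha=\xi_{11}+\xi_{22}-\xi_{12}-\xi_{21}$ has conditional density at least $c$ on $[-\varepsilon,\varepsilon]$. For such $\alpha$, all values, equilibrium prices and equilibrium utilities are $1+O(\varepsilon)$.

Let $\hat z^t$ be the iterates for $\alpha=0$. By (9) and Lemmas 4 and 5, for $t\ge t_0$ all row and column sums of $\hat x^t$ are within $0.1$ of one. So either both diagonal entries or both off-diagonal entries are at least $0.35$.

The terms $B_iv_{ij}/u_i(\hat x^t)$ in (6) are bounded, and they change by $O(|\alpha|)$ when $v_{11}$ is multiplied by $e^\alpha$. Monotonicity of (6) gives

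$$\|z^t-\hat z^t\|_M\le\|z^{t-1}-\hat z^{t-1}\|_M+C|\alpha| .$$

The same two entries of $x^t$ are therefore at least $1/4$ whenever $|\alpha|\le c/t$.

The slacks satisfy $\ell_{12}+\ell_{21}-\ell_{11}-\ell_{22}=\alpha$. For one of the two signs of $\alpha$, one of our two entries thus has slack at least $|\alpha|/2$, and $\sum_e\delta_ex^t_e\ge c|\alpha|$. Integrating over that half of $[-c/t,c/t]$ gives $c/t^2$. □

### 4.3 Exact equilibria in few rounds

Suppose that in each round every buyer and good may exchange messages with its neighbors. Without randomness, exact computation can need $\Omega(n)$ rounds. For example, take a cycle with all values one and all budgets one, except for a single budget $1-\gamma$ with $\gamma\in[0,1/2]$. Every price is $1-\gamma/n$, and so depends on that budget.

For random values we compute rough prices, discard the clearly unattractive edges, and solve the remaining components separately. Recovering an equilibrium from approximate prices is a known strategy [Orlin, 2010, Chen et al., 2025], as is shattering a graph into small pieces [Barenboim et al., 2016]. Theorem 1 shows that inverse-polylogarithmic accuracy is enough.

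For the rough log-prices $y$ we use the scaling iteration of unbalanced optimal transport [Chizat et al., 2018], with parameter $\lambda>0$:

$$\hat a_i\leftarrow\lambda\log\sum_{j\sim i}e^{(\xi_{ij}-y_j)/\lambda},\qquad y_j\leftarrow\frac\lambda{1+\lambda}\log\sum_{i\sim j}B_ie^{(\xi_{ij}-\hat a_i)/\lambda}. \tag{14}$$

Log-sum-exp is $1$-Lipschitz in the $\ell_\infty$ norm, so (14) contracts that norm by the factor $1/(1+\lambda)$.

**Lemma 7.** *Assume (A1), $n\ge d$, $1/n\le\lambda\le1$ and $\min_jp_j^*\ge1/n$. Then the fixed point of (14) satisfies $\|y-\log p^*\|_\infty\le C\sqrt\lambda\log n$.*

*Proof.* At the fixed point, the spendings $\hat b_{ij}=B_ie^{(\xi_{ij}-y_j-\hat a_i)/\lambda}$ sum to $B_i$ at buyer $i$ and to $e^{y_j}$ at good $j$. Put $\zeta=4\lambda\log n$. Call $ij$ *nearly best* if $\xi_{ij}-y_j\ge\max_{k\sim i}(\xi_{ik}-y_k)-\zeta$. Every other edge carries at most $n^{-4}$, so together those edges carry at most $n^{-2}$.

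Let $g=y-\log p^*$. If $ij$ is nearly best and $x^*_{ik}>0$, then comparing the two goods at both price vectors gives $g_j\le g_k+\zeta$. Let $V_\pm(h)$ be the sum of $p_j^*$ over goods with $\pm g_j\ge h$.

A buyer with a nearly best edge into $\{g\ge h\}$ spends her whole equilibrium budget in $\{g\ge h-\zeta\}$. A buyer who spends in $\{g\le-h\}$ at equilibrium has all her nearly best edges in $\{g\le-h+\zeta\}$. Adding up budgets gives

$$e^hV_+(h)\le V_+(h-\zeta)+n^{-2},\qquad V_-(h)\le e^{-(h-\zeta)}V_-(h-\zeta)+n^{-2}.$$

Nonzero values of $V_\pm$ lie in $[1/n,n]$. Hence $V_\pm(h-\zeta)\ge e^{h/2}V_\pm(h)$ for all $h\ge h_0:=2\zeta+4/n$.

Let $G=\|g\|_\infty$. If $G\le2h_0$ we are done. Otherwise choose the sign for which $V_\pm(G)>0$, and apply the inequality at $h=G,G-\zeta,\dots$ for as long as $h\ge G/2$. This gives $e^{G^2/(8\zeta)}\le n^2$, so $G\le8\sqrt\lambda\log n$. □

**Theorem 5.** *Under (A1)–(A3), there is an algorithm that, given $n$, computes the exact equilibrium with probability at least $1-C/n^2$, using $(\log n)^{O(1)}$ rounds and $n(\log n)^{O(1)}$ operations. An operation is a real arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$.*

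*Proof.* By increasing $C$ we may assume that $n$ is large. By (4) and Theorem 1, with probability at least $1-C/n^2$ all prices are at least $1/n$ and all trading components have at most $L=\lceil C\log n\rceil$ vertices. Condition on a triple $(F,b,a)$ with these properties.

Put $\varepsilon=(\log n)^{-2}$ and $\lambda=(\log n)^{-7}$. Run (14) from $y=0$ for $\lceil(\log n)^8\rceil$ steps. By Lemma 7 and the contraction property, the output satisfies $\|y-\log p^*\|_\infty\le\varepsilon$. Keep the edges with

$$\xi_{ij}-y_j\ge\max_{k\sim i}(\xi_{ik}-y_k)-2\varepsilon .$$

Every edge of $F$ is kept, and every kept edge has slack at most $4\varepsilon$.

Call an edge outside $F$ *open* if its slack is at most $4\varepsilon$. By Lemma 1, these edges are open independently, each with probability at most $4\kappa\varepsilon\le1/(e^2dL)$. Explore the trees joined to a given tree through open edges, examining at most $dL$ edges per tree. To reach more than $k$ trees, we must find at least $k$ open edges among the first $kdL$ examined. This has probability at most

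$$\binom{kdL}{k}(e^2dL)^{-k}\le e^{-k}.$$

Take $k=\lceil3\log n\rceil$ and a union bound over the at most $n$ trees. With probability at least $1-n^{-2}$, every component of the kept graph has $O(\log^2n)$ vertices.

Each such component is a Fisher market for which the restriction of $z^*$ is an equilibrium. This is its only equilibrium, because prices are unique and the zero-slack edges form a forest. Collect the data of each component at one of its vertices and apply the algorithm of Orlin [2010], which solves a linear Fisher market exactly with a number of arithmetic operations polynomial in its number of vertices. Collecting the data, solving and returning the answer take polylogarithmically many rounds and operations per component. □

## References

Ioannis Anagnostides and Tuomas Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.

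Leonid Barenboim, Michael Elkin, Seth Pettie, and Johannes Schneider. The locality of distributed symmetry breaking. *Journal of the ACM*, 63(3), 2016.

Benjamin Birnbaum, Nikhil Devanur, and Lin Xiao. Distributed algorithms via gradient descent for Fisher markets. In *ACM Conference on Electronic Commerce*, 2011.

Antonin Chambolle and Thomas Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40(1):120–145, 2011.

Antonin Chambolle and Thomas Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159(1-2):253–287, 2016.

He Chen, Chonghe Jiang, and Anthony Man-Cho So. Accelerated price adjustment for Fisher markets with exact recovery of competitive equilibrium. Preprint, 2025.

Li Chen, Rasmus Kyng, Yang P. Liu, Richard Peng, Maximilian Probst Gutenberg, and Sushant Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Symposium on Foundations of Computer Science*, 2022.

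Lénaïc Chizat, Gabriel Peyré, Bernhard Schmitzer, and François-Xavier Vialard. Scaling algorithms for unbalanced optimal transport problems. *Mathematics of Computation*, 87:2563–2609, 2018.

Edmund Eisenberg and David Gale. Consensus of subjective probabilities: The pari-mutuel method. *The Annals of Mathematical Statistics*, 30(1):165–168, 1959.

Yuan Gao and Christian Kroer. First-order methods for large-scale market equilibrium computation. In *Advances in Neural Information Processing Systems*, 2020.

Yuan Gao, Christian Kroer, and Donald Goldfarb. Increasing iterate averaging for solving saddle-point problems. In *AAAI Conference on Artificial Intelligence*, 2021.

Bingsheng He and Xiaoming Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM Journal on Imaging Sciences*, 5(1):119–149, 2012.

Sham Kakade, Michael Kearns, Luis Ortiz, Robin Pemantle, and Siddharth Suri. Economic properties of social networks. In *Advances in Neural Information Processing Systems*, 2004.

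Christian Kroer. First-order methods with increasing iterate averaging for solving saddle-point problems. Preprint, 2019.

Huikang Liu, Yicheng Huang, Hongpei Li, Dongdong Ge, and Yinyu Ye. PDHCG: A scalable first-order method for large-scale competitive market equilibrium computation. Preprint, 2025.

James B. Orlin. Improved algorithms for computing Fisher's market clearing prices. In *Symposium on Theory of Computing*, 2010.

Vadim I. Shmyrev. An algorithm for finding equilibrium in the linear exchange model with fixed budgets. *Journal of Applied and Industrial Mathematics*, 3(4):505–518, 2009.

David B. Wilson. Generating random spanning trees more quickly than the cover time. In *Symposium on Theory of Computing*, 1996.

Zikai Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.
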